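# The Exact Price of Domain-Invariant Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, one classifier minimizes the standard risk on every domain. This fails for the adversarial risk, and existing theories of robust domain adaptation only bound the damage from above. We determine it exactly. For any two domains, any perturbation sets and any number of classes, the worst-case cost of serving both domains with one classifier equals the optimal adversarial error in predicting the domain posterior. A second identity gives the exact excess robust risk that adversarial training on one domain can leave on another. For $k$ domains and two classes, pairs of mixtures determine the cost up to a factor $\Theta(\log k/\log\log k)$, which is tight. Finally, we give a learner that sees one domain and competes with the best robust hypothesis for each unseen domain. It pays the same kind of discriminator error, with the optimal coefficient, and a nearly optimal sampling error that depends only on ordinary VC dimensions.

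## 1. Introduction

Domain adaptation asks when a model trained on one distribution works on another. Its standard answer is that the two distributions should be hard to tell apart [3, 8].

Adversarial robustness changes the problem. A robust prediction at one input constrains the predictions at nearby inputs. When these constraints conflict, the best compromise depends on how often each input occurs. Two domains with the same labeling rule can therefore need different robust classifiers.

Yang, Lee and Kim [23] observed that their method TAROT, which generates adversarial examples on one domain only, also gains robustness on others. They called this *essentially domain-invariant robustness*. Their Proposition 3 bounds the robust risk on the unattacked domain through the model's local Lipschitz constant on that same domain, and they note that this explanation is partial. The underlying questions remain. When does a classifier with nearly optimal robustness on several domains exist? When does training on one domain find it?

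We answer both questions for covariate shift, in the worst case over labeling rules. What matters is whether the domain discriminator can be made *robust*. Our contributions are the following.

- We find the exact transfer curve between the excess robust risks of any two domains (Theorem 1).
- We find the exact cost of using one classifier on two domains, with no overlap assumption (Theorem 2).
- We reduce $k$ domains to pairs of mixtures, with the optimal loss for two classes (Theorem 3).
- We give a learner for unseen domains whose bound contains no Lipschitz constant and no adversarial complexity measure (Theorem 4).

## 2. Preliminaries

### 2.1. Adversarial Training

The input space $\mathcal X$ is a finite set, such as the set of all images of a given format. No bound depends on its size. The labels are $\mathcal Y=\{0,\dots,C-1\}$ with $C\ge2$.

Each input has an arbitrary perturbation set $\mathcal B(x)\subseteq\mathcal X$ containing $x$. The usual example is a norm ball of radius $\varepsilon$. Two inputs *conflict* if their perturbation sets meet. The robust loss of $h:\mathcal X\to\mathcal Y$ is
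$$\ell_h(x,y)=\max_{z\in\mathcal B(x)}\mathbb 1\{h(z)\ne y\}.$$
For a real function $f$, let $\underline f(x)$ and $\overline f(x)$ be its minimum and maximum on $\mathcal B(x)$.

### 2.2. Domain Adaptation

A *domain* is a distribution $\mathcal D$ on $\mathcal X$. A *labeling* is a conditional distribution $\eta(y\mid x)$, shared by all domains. We write $\mathbb E_{\mathcal D}$ for summation against $\mathcal D(x)\eta(y\mid x)$, and set
$$\mathcal R_{\mathcal D}(h)=\mathbb E_{\mathcal D}\,\ell_h,\qquad \mathcal R^*_{\mathcal D}=\min_{h:\mathcal X\to\mathcal Y}\mathcal R_{\mathcal D}(h),\qquad \mathcal E_{\mathcal D}(h)=\mathcal R_{\mathcal D}(h)-\mathcal R^*_{\mathcal D}.$$
We use the same notation for unnormalized nonnegative measures. Adversarial training takes place on $\mathcal S$ and evaluation on $\mathcal T$. For the source robustness studied in [23], the two roles are exchanged.

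## 3. Related Works

**Robust adaptation.** Deng et al. [7], DART [22] and TAROT [23] bound robust risks by discrepancies defined through a hypothesis class. Alhamoud et al. [2] study robust transfer empirically. These upper bounds also apply beyond covariate shift, but they do not determine the loss for a given pair of domains. Comparing excess risks across domains follows Hanneke and Kpotufe [10].

**One domain.** Bhagoji et al. [4] and Pydi and Jog [19] express the optimal binary robust risk through optimal transport. Bungert et al. [6] study its convex relaxation by level sets. We use both ideas. VC classes are robustly learnable, though only improperly in general [18]. Montasser [17] obtained sample complexity linear in the VC dimension by bagging, and Hanneke and Shaeiri [11] obtained the optimal rates.

**Many domains.** Without an adversary, predictors can be combined using the domain posterior [16]. One predictor can also adapt to many shifts [14] or compete on many groups [20, 21]. The patching operation below comes from [9, 21]. With an adversary, the classifier never sees the clean input whose group determines which patch should apply. Ahmadi et al. [1] treat multi-group robustness for small perturbation sets, against a single minimax benchmark. Our benchmark is the optimum of each domain separately.

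## 4. Proposed Method

This section states the results. The proofs are in Section 6.

### 4.1. Robust Discriminator Discrepancy

**Definition 1 (Robust Discriminator Discrepancy).** For $f:\mathcal X\to[0,\infty)$, let
$$\operatorname{err}(f)=\sum_x\max_{z\in\mathcal B(x)}\big|\mathcal T(x)-f(z)\,\mathcal S(x)\big|.$$
For a class $\mathcal F$, let $d_{\mathcal F}(\mathcal S,\mathcal T)=\inf_{f\in\mathcal F}\operatorname{err}(f)$. We write $d_K$ when $\mathcal F=[0,K]^{\mathcal X}$.

If $\mathcal T=w\mathcal S$, then $\operatorname{err}(f)$ is the mean absolute error of $f$ under attack, as a predictor of the density ratio $w$. It involves neither labels nor classifiers.

**Theorem 1 (Exact transfer curve).** For all domains $\mathcal S,\mathcal T$ and all $\alpha\ge0$,
$$\max_{\eta,\,h:\ \mathcal E_{\mathcal S}(h)\le\alpha}\mathcal E_{\mathcal T}(h)\;=\;\min_{K\ge0}\big\{K\alpha+d_K(\mathcal S,\mathcal T)\big\}.$$
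Moreover, suppose $\mathcal T\le K\mathcal S$. For every $\gamma>0$ there is a labeling under which *every* minimizer of $\mathcal R_{\mathcal S}$ has $\mathcal E_{\mathcal T}\ge d_K(\mathcal S,\mathcal T)-\gamma$.

We next allow the classifier to be designed with full knowledge of both domains and the labeling. Let $\pi=\mathcal T/(\mathcal S+\mathcal T)$ be the posterior probability of $\mathcal T$, defined arbitrarily outside both supports.

**Definition 2 (Price of invariance).**
$$\Pi(\mathcal S,\mathcal T)=d_1(\mathcal S+\mathcal T,\mathcal T)=\min_{f:\mathcal X\to[0,1]}\sum_x(\mathcal S+\mathcal T)(x)\max_{z\in\mathcal B(x)}|f(z)-\pi(x)|.$$

**Theorem 2 (Exact price for two domains).** For all domains $\mathcal S,\mathcal T$,
$$\max_\eta\ \min_h\ \big\{\mathcal E_{\mathcal S}(h)+\mathcal E_{\mathcal T}(h)\big\}=\Pi(\mathcal S,\mathcal T).$$

Adversarial training on the pooled domain attains the inner minimum. In unsupervised adaptation, the labels on $\mathcal T$ can be replaced by a teacher's soft labels. If their mean total variation error is $\gamma$, every pooled risk changes by at most $\gamma$, and the guarantee becomes $\Pi+2\gamma$.

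For domains $\mathcal D_1,\dots,\mathcal D_k$, define
$$V=\max_\eta\ \min_Q\ \max_i\ \mathbb E_{h\sim Q}\,\mathcal E_{\mathcal D_i}(h),\qquad \Pi^*=\sup_{\mathcal S,\mathcal T\in\operatorname{conv}\{\mathcal D_i\}}\Pi(\mathcal S,\mathcal T).$$
Here $Q$ is a distribution on classifiers, and the attacker sees the classifier drawn.

**Theorem 3 (Many domains).**

1. For any number of classes, $\tfrac12\Pi^*\le V\le\tfrac12(\lceil\log_2k\rceil+2)\,\Pi^*$.
2. For two classes, $V\le O(\log k/\log\log k)\,\Pi^*$ as $k\to\infty$, with a universal constant.
3. This order is optimal. For $k=2^L$ with $L\ge1$, there are domains on a finite subset of the line, with $\varepsilon$-ball perturbations, such that $V\ge\frac12-\frac2L$ and $\Pi^*\le\frac{24+2\log_2L}{L}$.

### 4.2. Generalization bound

The *dimension* of a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is the VC dimension of the sets $\{(x,y):h(x)\ne y\}$. For two classes it is the usual VC dimension.

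Fix $\mathcal H$ and a discriminator class $\mathcal F\subseteq[0,K]^{\mathcal X}$ with $K\ge1$. Let $\mathcal G$ consist of the functions $\mathbb 1\{f>t\}$ with $f\in\mathcal F$ and $t\in[0,K]$. Assume that $\mathcal H$ and $\mathcal G$ have dimension at most $v$, where $v\ge1$.

**Theorem 4 (Generalization to unseen domains).**

1. A randomized learner, given only $n\ge4$ labeled examples from $\mathcal S$, returns $\hat h$ such that for every domain $\mathcal T$,
$$\mathbb E\,\mathcal R_{\mathcal T}(\hat h)\le\min_{h\in\mathcal H}\mathcal R_{\mathcal T}(h)+d_{\mathcal F}(\mathcal S,\mathcal T)+O\Big(\log(Cn)\sqrt{Kv/n}\Big).$$
2. For $\alpha,\delta\in(0,1)$, another learner uses $\tilde O((v+\log\frac1\delta)/\alpha^3)$ examples from $\mathcal S$. With probability at least $1-\delta$, its output satisfies, for all $\mathcal T$ simultaneously,
$$\mathcal R_{\mathcal T}(\hat h)\le\min_{h\in\mathcal H}\mathcal R_{\mathcal T}(h)+d_{\mathcal F}(\mathcal S,\mathcal T)+K\alpha.$$

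The comparator may change with $\mathcal T$. No member of $\mathcal H$ has to be good on two domains, so the usual joint-error term is absent.

The coefficient of $d_{\mathcal F}$ cannot be lowered. Take $\mathcal H=\mathcal Y^{\mathcal X}$ and $\mathcal F=[0,K]^{\mathcal X}$. The bound at $\mathcal T=\mathcal S$ forces the learner to converge to minimizers of $\mathcal R_{\mathcal S}$, and the last claim of Theorem 1 then applies.

The sampling error in part 1 is optimal up to the logarithm, even without an adversary. Indeed, $\mathcal S$ may draw from $\mathcal T$ with probability $1/K$ and otherwise return one irrelevant point. The classical agnostic lower bound then applies with about $n/K$ examples.

### 4.3. Two insights

**Closer domains can cost more.** Taking $f=\frac12$ shows that $\Pi$ is at most the total variation distance, so $\Pi=0$ for identical domains. It is also zero when no input of one support conflicts with an input of the other.

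Now let $\mathcal T$ be obtained by moving each input of $\mathcal S$, within its perturbation set, to a point outside the support of $\mathcal S$. An imperceptible watermark is an example. Lemma 3(b) below gives $\Pi=1$, the largest possible value. The harmful differences between domains are those that an attacker can imitate.

**The relevant Lipschitz constant belongs to the shift.** No smoothness of the classifier is needed.

**Proposition 1.** Let $\mathcal T=w\mathcal S$. Suppose $w(x')\le e^\kappa w(x)$ for all conflicting $x,x'$ in the support of $\mathcal S$. Then for every labeling and classifier,
$$\mathcal R_{\mathcal T}(h)\le e^\kappa\,\mathcal R^*_{\mathcal T}+\|w\|_\infty\,\mathcal E_{\mathcal S}(h).$$

For $\varepsilon$-balls, an optimal robust classifier for $\mathcal S$ is thus within a factor $e^{2\varepsilon L}$ of optimal on every domain whose log density ratio is $L$-Lipschitz. This holds in any dimension, however large the ratio becomes.

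### 4.4. Learning Algorithm

A *patch* is a pair $\phi=(g,h')$, where $g$ is binary and $h'$ is a classifier. The patched classifier $\phi(h)$ equals $h'$ where $g=1$ and $h$ elsewhere. The learner seeks a random classifier that no patch improves on $\mathcal S$.

**Algorithm 1.** Let $m=\lfloor n/2\rfloor$.

1. From the first $m$ inputs, build the lists $\tilde{\mathcal G}$ and $\tilde{\mathcal H}$ of Lemma 5. Each has at most $N$ members, where $\ln N=O(v\log^2(Cm))$.
2. Set $\beta=\sqrt{K\ln N/m}$. If $\beta>\frac12$, return any classifier. Otherwise give weight one to each patch in $\Phi=\tilde{\mathcal G}\times\tilde{\mathcal H}$.
3. For each of the next $m$ examples $(x_i,y_i)$:
   - Let $p_i$ be the normalized weights. Let $Q_i$ be a stationary distribution of the Markov chain $h\mapsto\phi(h)$, $\phi\sim p_i$.
   - Set $r_i(\phi)=\mathbb E_{h\sim Q_i}[\ell_h(x_i,y_i)-\ell_{\phi(h)}(x_i,y_i)]$.
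   - Multiply the weight of each $\phi$ by $1+\beta r_i(\phi)$.
4. Choose $i$ uniformly and return $\hat h\sim Q_i$.

Stationary distributions are used in this way for internal regret [5]. The weight update is that of [15], and the conversion to a batch learner follows [21].

## 5. Conclusions and Future Works

Under covariate shift, the cost of domain-invariant robustness is the adversarial error of a domain discriminator. The same quantity controls learning for unseen domains.

The identities concern the worst labeling, which may be noisy, and a particular labeling may cost less. For disjoint supports Theorem 2 remains informative, but Theorem 1 permits no transfer. Explaining transfer there, as in the experiments of [23], requires an inductive bias. Our learners are not computationally efficient. We also leave open whether the simultaneous guarantee in Theorem 4 holds at the rate $n^{-1/2}$.

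---

# Supplementary Material

## 6. Theoretical Results

### 6.1. Auxiliary Lemmas

In Lemmas 1 and 2, $\mathcal S$ and $\mathcal T$ are arbitrary nonnegative measures.

For binary $g$, define the following function of $(x,y)$:
$$\Delta_g(h,h')=\underline g\,(\ell_h-\ell_{h'})_+-\overline g\,(\ell_{h'}-\ell_h)_+.$$
For any two classifiers, say that $\tilde g$ *misses* $g$ at $x$ if $g$ is constant on $\mathcal B(x)$ and $\tilde g$ differs from $g$ somewhere on $\mathcal B(x)$.

**Lemma 1 (Patching).**

(a) Let $\phi=(\tilde g,\tilde h)$. Suppose that at $x$, $\tilde g$ does not miss $g$ and $\tilde h$ does not miss $h'$. Then at $(x,y)$, for all $y$ and $h$,
$$\ell_h-\ell_{\phi(h)}\ge\Delta_g(h,h'),\qquad |\ell_h-\ell_{\phi(h)}|\le\overline g.$$

(b) For $f:\mathcal X\to[0,K]$ and $g_t=\mathbb 1\{f>t\}$,
$$\mathcal R_{\mathcal T}(h)-\mathcal R_{\mathcal T}(h')\le\int_0^K\mathbb E_{\mathcal S}\,\Delta_{g_t}(h,h')\,dt+\operatorname{err}(f).$$

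*Proof.* (a) Since $\tilde h$ does not miss $h'$, we have $\ell_{\tilde h}\le\ell_{h'}$. There are three cases.

- If $g\equiv1$ on $\mathcal B(x)$, then $\ell_{\phi(h)}=\ell_{\tilde h}\le\ell_{h'}$.
- If $g\equiv0$ on $\mathcal B(x)$, then $\ell_{\phi(h)}=\ell_h$.
- Otherwise $\underline g=0$, $\overline g=1$, and $\ell_{\phi(h)}\le\max(\ell_h,\ell_{h'})$.

Each case gives both claims.

(b) We have $\int_0^K\underline{g_t}\,dt=\underline f$ and $\int_0^K\overline{g_t}\,dt=\overline f$. Hence, pointwise,
$$\mathcal T\,(\ell_h-\ell_{h'})-\mathcal S\int_0^K\Delta_{g_t}\,dt=(\mathcal T-\mathcal S\underline f)(\ell_h-\ell_{h'})_++(\mathcal S\overline f-\mathcal T)(\ell_{h'}-\ell_h)_+.\tag{1}$$
The right side is at most
$$\max\{\mathcal T-\mathcal S\underline f,\ \mathcal S\overline f-\mathcal T\}=\max_{z\in\mathcal B(x)}|\mathcal T(x)-f(z)\mathcal S(x)|.\tag{2}$$
Average over $y$ and sum over $x$. ∎

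Part (a) with $\phi=(g,h')$ gives $\mathbb E_{\mathcal S}\Delta_g(h,h')\le\mathcal E_{\mathcal S}(h)$. Taking $h'$ optimal for $\mathcal T$ in part (b), we obtain
$$\mathcal E_{\mathcal T}(h)\le K\,\mathcal E_{\mathcal S}(h)+d_K(\mathcal S,\mathcal T).\tag{3}$$

Identify a labeling supported on $\{0,1\}$ with the vector $\eta=\eta(1\mid\cdot)\in[0,1]^{\mathcal X}$. Let $\mathbf 0$ and $\mathbf 1$ be the constant classifiers.

**Lemma 2 (Worst labeling).** For every $K\ge0$,
$$\max_{\eta\in[0,1]^{\mathcal X}}\big\{\mathcal R_{\mathcal T}(\mathbf 0)-\mathcal R_{\mathcal T}(\mathbf 1)-K\,\mathcal E_{\mathcal S}(\mathbf 0)\big\}=d_K(\mathcal S,\mathcal T).$$

*Proof.* For these labelings a binary classifier attains $\mathcal R^*_{\mathcal S}$, since replacing other outputs by $0$ cannot increase the loss. For binary $g$,
$$\mathcal R_{\mathcal S}(g)-\mathcal R_{\mathcal S}(\mathbf 0)=\sum_x\mathcal S\,\big[(1-\eta)\overline g-\eta\underline g\big].$$
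It follows that
$$-K\mathcal E_{\mathcal S}(\mathbf 0)=\min_{f\in[0,K]^{\mathcal X}}\sum_x\mathcal S\,\big[(1-\eta)\overline f-\eta\underline f\big].$$
One inequality comes from taking $f=Kg$, and the other from integrating over the level sets of $f$.

Since $\mathcal R_{\mathcal T}(\mathbf 0)-\mathcal R_{\mathcal T}(\mathbf 1)=\sum_x\mathcal T(2\eta-1)$, the left side of the lemma equals
$$\max_\eta\min_f\sum_x\big[\eta(\mathcal T-\mathcal S\underline f)+(1-\eta)(\mathcal S\overline f-\mathcal T)\big].$$
The sum is continuous, affine in $\eta$ and convex in $f$. Both variables range over compact convex sets, so we may exchange the maximum and minimum. By (2), the maximum over $\eta$ is then $\operatorname{err}(f)$. ∎

**Lemma 3 (Matchings).** Let $M$ range over nonnegative weights on ordered pairs of conflicting inputs.

(a) For two classes, $\mathcal R^*_{\mathcal D}$ is the largest total weight of an $M$ satisfying
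$$\sum_{x'}M(x,x')\le\mathcal D(x)\eta(0\mid x),\qquad\sum_{x}M(x,x')\le\mathcal D(x')\eta(1\mid x').$$

(b) If $\sum_{x'}[M(x,x')+M(x',x)]\le(\mathcal S+\mathcal T)(x)$ for all $x$, then
$$\Pi(\mathcal S,\mathcal T)\ge\sum M(x,x')\,|\pi(x)-\pi(x')|.$$

*Proof.* Part (a) is the finite case of [4, 19]. A set of labeled examples can be robustly classified exactly when it is independent in the bipartite conflict graph. So $\mathcal R^*_{\mathcal D}$ is the minimum weight of a vertex cover, and the weighted König–Egerváry theorem applies.

For (b), fix $f$ and put $e(x)=\max_{z\in\mathcal B(x)}|f(z)-\pi(x)|$. Conflicting inputs satisfy $e(x)+e(x')\ge|\pi(x)-\pi(x')|$. Sum this against $M$. ∎

The next lemma is a constant-accuracy form of the bagging results of [17, 11]. We include a proof that covers any number of classes.

**Lemma 4.** Let $\mathcal H$ have dimension at most $v$, and let $q=128v-1$. There is a deterministic map $A$ from $q$ labeled examples to classifiers with the following property. If some member of $\mathcal H$ has robust risk zero on a labeled distribution, then $A$, run on an i.i.d. sample, has expected robust risk at most $1/3$.

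*Proof.* Order $\mathcal H$. For each set $I$ of $64v$ sample indices, let $h_I$ be the first member that is robustly correct on those examples, or a default member if there is none. Let $A$ be the plurality vote of the $h_I$, with fixed tie-breaking.

Fix $128v$ examples on which some member is robustly correct. Call $i$ *bad* if $A$, run without example $i$, errs at some $z_i\in\mathcal B(x_i)$. For the other indices set $z_i=x_i$.

Draw $I$ uniformly among the halves of the index set, and let $E_I=\{i:h_I(z_i)\ne y_i\}$. This set is disjoint from $I$. By Sauer's lemma it takes at most $(128e)^v$ values. A fixed set $E$ avoids $I$ with probability at most $2^{-|E|}$. Thus $\mathbb E\,2^{|E_I|}\le(128e)^v$, and Jensen's inequality gives $\mathbb E|E_I|\le9v$.

If $i$ is bad, at least half of the $h_I$ with $i\notin I$ err at $z_i$, so $\Pr(i\in E_I)\ge1/4$. At most $36v$ indices are therefore bad. By exchangeability, the expected robust risk is at most $36/128<1/3$. ∎

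The following lists are non-uniform covers in the sense of [12], built by compression as in [18].

**Lemma 5 (Robust lists).** Let $\mathcal H$ and $q$ be as in Lemma 4, and let $m\ge2$. Put $r=\lceil18\ln(2m)\rceil$ and $N=(Cm)^{qr}$. From $m$ i.i.d. inputs of $\mathcal S$ one can build a list $\tilde{\mathcal H}$ of at most $N$ classifiers such that, for each fixed $h\in\mathcal H$, the variable
$$\Gamma_h=\min_{\tilde h\in\tilde{\mathcal H}}\mathcal S\{x:\tilde h\text{ misses }h\text{ at }x\}$$
satisfies $\Pr(\Gamma_h>\gamma)\le Ne^{-\gamma m/2}$ for all $\gamma>0$. In particular, $\mathbb E\,\Gamma_h\le4\ln N/m$.

*Proof.* List all plurality votes of $r$ outputs of $A$, each computed from $q$ sample inputs with arbitrary labels. A member is described by $qr$ indices and labels, so there are $N$ descriptions.

Let $J$ consist of the sample inputs on whose perturbation sets $h$ is constant, labeled by $h$. Suppose $J$ is nonempty. By Lemma 4, every distribution on $J$ admits a $q$-tuple from $J$ whose output has robust risk at most $1/3$. By the minimax theorem, some distribution on tuples is robustly correct at each point of $J$ with probability at least $2/3$.

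Draw $r$ tuples from that distribution. By Hoeffding's inequality, with probability at least $1-me^{-r/18}>0$, a strict majority is robustly correct at every point of $J$. Some member of the list therefore misses $h$ at no sample input. This also holds when $J$ is empty.

If $qr\le m/2$, each description is independent of at least $m/2$ sample inputs. The probability that it misses mass more than $\gamma$, yet misses none of these inputs, is at most $e^{-\gamma m/2}$. A union bound gives the tail estimate. If $qr>m/2$, the estimate is trivial because $N>e^{m/2}$. Integrating the tail gives $\mathbb E\,\Gamma_h\le2(\ln N+1)/m$. ∎

### 6.2. Proofs

**Proof of Theorem 1.** Inequality (3) gives the upper bound for every $K$.

For the lower bound, maximize $\mathcal R_{\mathcal T}(\mathbf 0)-\mathcal R_{\mathcal T}(\mathbf 1)$ over $\eta\in[0,1]^{\mathcal X}$, subject to $\mathcal R_{\mathcal S}(\mathbf 0)-\mathcal R_{\mathcal S}(h)\le\alpha$ for all $h$. This is a finite linear program, and $\eta=0$ is feasible. Let $K$ be the sum of the optimal multipliers of these constraints. By strong duality and Lemma 2, its value is at least
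$$\max_\eta\big\{\mathcal R_{\mathcal T}(\mathbf 0)-\mathcal R_{\mathcal T}(\mathbf 1)-K(\mathcal E_{\mathcal S}(\mathbf 0)-\alpha)\big\}=K\alpha+d_K.$$
At an optimal $\eta$, the classifier $\mathbf 0$ has $\mathcal E_{\mathcal S}\le\alpha$ and $\mathcal E_{\mathcal T}\ge K\alpha+d_K$. This proves the identity.

Now suppose $\mathcal T\le K\mathcal S$. Truncating $f$ at $K$ does not increase its error, so $d_K=\min_{K'}d_{K'}$. Take the labeling just constructed for $\alpha=0$. Assuming $\gamma\le1$, replace it by $(1-\gamma/2)\eta$.

The new risk on $\mathcal S$ is a positive combination of the old risk and the risk under the all-zero labeling. The classifier $\mathbf 0$ minimizes both. Every minimizer therefore vanishes on $\mathcal B(x)$ whenever $\mathcal S(x)>0$, and has the same risk on $\mathcal T$ as $\mathbf 0$. Finally, $\mathcal R_{\mathcal T}(\mathbf 0)-\mathcal R_{\mathcal T}(\mathbf 1)$ has decreased by at most $\gamma$. ∎

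**Proof of Theorem 2.** Put $\mu=\mathcal S+\mathcal T$. The inner minimum equals $\mathcal R^*_\mu-\mathcal R^*_{\mathcal S}-\mathcal R^*_{\mathcal T}$.

Apply (3) to the pair $(\mu,\mathcal T)$, with $K=1$ and with $h$ optimal for $\mathcal S$:
$$\mathcal R_{\mathcal T}(h)-\mathcal R^*_{\mathcal T}\le\mathcal R^*_{\mathcal S}+\mathcal R_{\mathcal T}(h)-\mathcal R^*_\mu+\Pi.$$
This is the upper bound. Lemma 2 for the same pair gives a labeling with
$$\Pi=\mathcal R^*_\mu-\mathcal R_{\mathcal S}(\mathbf 0)-\mathcal R_{\mathcal T}(\mathbf 1)\le\mathcal R^*_\mu-\mathcal R^*_{\mathcal S}-\mathcal R^*_{\mathcal T}.\qquad∎$$

**Proof of Proposition 1.** Let $f(z)=\max\{w(x):\mathcal S(x)>0,\ z\in\mathcal B(x)\}$, with $\max\emptyset=0$. On the support of $\mathcal S$ we have $w\le\underline f\le\overline f\le e^\kappa w$. So the right side of (1) is at most $(e^\kappa-1)\mathcal T\ell_{h'}$. Sum (1) with $K=\|w\|_\infty$ and $h'$ optimal for $\mathcal T$, and use $\mathbb E_{\mathcal S}\Delta_{g_t}\le\mathcal E_{\mathcal S}(h)$. ∎

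**Proof of Theorem 3, part 1.** The excess risk is convex in the domain. Hence a $Q$ with expected excess at most $V$ on each $\mathcal D_i$ has the same guarantee on all mixtures. Theorem 2 then gives $\Pi^*\le2V$.

By the minimax theorem, $V$ is the maximum, over labelings and probability vectors $p$, of
$$G(p)=\min_h\sum_ip_i\mathcal E_{\mathcal D_i}(h)=\mathcal R^*_{\sum_ip_i\mathcal D_i}-\sum_ip_i\mathcal R^*_{\mathcal D_i}.$$
Divide $[0,1]$ into consecutive segments of lengths $p_i$. Each dyadic interval $I$ defines a mixture $\mathcal D_I$, with weights proportional to its overlaps with the segments. Let $a_j$ be the average of $\mathcal R^*_{\mathcal D_I}$ over the intervals of length $2^{-j}$. Then $G(p)=a_0-\lim_ja_j$.

By Theorem 2, the optimal risk for an interval exceeds the average for its two halves by at most $\Pi^*/2$. The difference is zero if the interval lies within one segment, which fails for fewer than $k$ intervals at each depth. Therefore
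$$G(p)\le\frac{\Pi^*}2\sum_{j\ge0}\min(1,k2^{-j})\le\frac{\Pi^*}2\big(\lceil\log_2k\rceil+2\big).\qquad∎$$

**Proof of Theorem 3, part 2.** Fix a labeling and a vector attaining $V$. Average this vector with the uniform one to obtain $p$. Then $p_i\ge1/(2k)$, and $G(p)\ge V/2$ because excess risks are nonnegative.

Put $\mu=\sum_ip_i\mathcal D_i$, and let $w_i=\mathcal D_i/\mu$ on the support of $\mu$. Then $w_i\le2k$ and $\mathbb E_{i\sim p}w_i=1$.

Let $M$ be optimal for $\mu$ in Lemma 3(a). For a pair $(x,x')$ in its support, write
$$\delta_i=|w_i(x)-w_i(x')|,\qquad u_i=w_i(x)+w_i(x').$$
The weights $M\min(w_i(x),w_i(x'))$ are feasible for $\mathcal D_i$. Since this minimum is $(u_i-\delta_i)/2$ and $\mathbb E_iu_i=2$,
$$V\le2G(p)\le\sum M\,\mathbb E_i\,\delta_i.\tag{4}$$

For any mixture $W\mu$ of the domains, apply Lemma 3(b) to $(\mu,W\mu)$ with weights $M\cdot(1+\min(W(x),W(x')))$. This gives
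$$\Pi^*\ge\sum M\,\frac{|W(x)-W(x')|}{1+\max(W(x),W(x'))}.\tag{5}$$

Let $H=\sum_{j\le k}1/j$, and take $k$ large enough that $H>256$. Using $W=w_i$ in (5) and averaging over $i$,
$$\sum M\,\mathbb E_i\big[\delta_i\mathbb 1\{u_i\le\sqrt H\}\big]\le(1+\sqrt H)\,\Pi^*.\tag{6}$$

For large $u_i$ we use a random mixture with harmonic weights, in the spirit of Cauchy sketches [13]. Draw $i_1,\dots,i_k$ independently from $p$, and independently draw a uniform subset $J\subseteq\{1,\dots,k\}$. Set
$$W=\sum_{j\in J}\frac{w_{i_j}}{jH}+\sum_{j\notin J}\frac1{jH}.$$
Then $W\mu$ is a mixture of the domains.

Fix a pair $(x,x')$, and put $X_j=\delta_{i_j}/(jH)$ and $Y_j=u_{i_j}/(jH)$. The denominator in (5) is at most $2+\sum_jY_j$. Switching the membership of $j$ in $J$ changes $W(x)-W(x')$ by $\pm X_j$. Hence the numerator, averaged over $J$, is at least $\frac12\max_jX_j$.

Next, $\mathbb E\sum_jY_j=2$ and
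$$\sum_j\Pr(Y_j\ge8/H)\le\mathbb E_i\,u_i/8=1/4.$$
Let $F_j$ be the event that $\sum_{l\ne j}Y_l\le8$ and $Y_l<8/H$ for all $l\ne j$. It is independent of $i_j$ and has probability at least $1/2$.

The events $F_j\cap\{8/H\le Y_j\le1\}$ are disjoint, and the denominator is at most $11$ on each. The expected fraction in (5) is thus at least
$$\frac1{44}\sum_j\mathbb E\big[X_j\mathbb 1\{8/H\le Y_j\le1\}\big]=\frac1{44H}\,\mathbb E_i\Big[\delta_i\sum_{u_i/H\le j\le u_i/8}\frac1j\Big].$$
The inner sum runs over positive integers, all of which are at most $k$ because $u_i\le4k$. When $u_i>\sqrt H$, it is at least
$$\ln\frac{u_i/8}{2\max(1,u_i/H)}\ge\ln(\sqrt H/16).$$
Combining this with (4), (5) and (6),
$$V\le\Big(1+\sqrt H+\frac{44H}{\ln(\sqrt H/16)}\Big)\Pi^*.$$
Since $H=\Theta(\log k)$, the claim follows. ∎

**Proof of Theorem 3, part 3.** For each level $j=1,\dots,L$, put $\theta_j=2^{-j}$. Let $\nu_j$ be the law of $\xi\in\{-1,0,1\}^k$ with independent coordinates and $\Pr(\xi_i=1)=\Pr(\xi_i=-1)=\theta_j/2$.

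For every $(j,\xi)$, place two inputs $x_{j,\xi,+1}$ and $x_{j,\xi,-1}$ within distance $\varepsilon$ of each other and far from all other pairs. The perturbation set of an input is then its pair. Define
$$\mathcal D_i(x_{j,\xi,\sigma})=\frac{\nu_j(\xi)\,\mathbb 1\{\xi_i=\sigma\}}{L\theta_j}.$$

*The bound on $V$.* Give $x_{j,\xi,\sigma}$ the label $(1+\sigma)/2$. Each domain uses at most one input of each pair, so $\mathcal R^*_{\mathcal D_i}=0$. Any classifier is robustly correct on at most one input of each pair. Its robust accuracy, averaged over the domains, is therefore at most
$$\frac1L\sum_j\frac{k\theta_j+\mathbb E_{\nu_j}|\sum_i\xi_i|}{2k\theta_j}\le\frac12+\frac1{2L}\sum_j(k\theta_j)^{-1/2}\le\frac12+\frac2L.$$

*The bound on $\Pi^*$.* Let $\mathcal S=\sum s_i\mathcal D_i$ and $\mathcal T=\sum t_i\mathcal D_i$. Put $m_i=s_i+t_i$, so that $\sum_im_i=2$. By symmetry assume $m_1\ge\dots\ge m_k$. Using discriminators that are constant on each pair,
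$$\Pi(\mathcal S,\mathcal T)\le\frac1L\sum_j\frac{\mathbb E_{\nu_j}Z}{\theta_j},\qquad Z=\min_{c\in[0,1]}\sum_{\sigma=\pm1}\Big|\sum_{i:\xi_i=\sigma}(cm_i-t_i)\Big|.$$
Note that $|cm_i-t_i|\le m_i$. At level $j$, call $i$ *heavy* if $i\le2^j/L$, *light* if $i>2^j$, and *middle* otherwise.

Suppose some heavy coordinate is nonzero, and let $i_0$ be the first. Choose $c$ to cancel the sum for $\sigma=\xi_{i_0}$. Then $Z\le\sum_{i>i_0}m_i|\xi_i|$. For each $i$, an earlier heavy coordinate is nonzero with probability at most $1/L$. This case contributes at most $2\theta_j/L$ to $\mathbb E Z$.

Otherwise choose $c$ with $\sum_{\rm light}(cm_i-t_i)=0$. The light part of each inner sum then has mean zero and variance at most $\frac{\theta_j}2\sum_{\rm light}m_i^2$. Altogether,
$$\frac{\mathbb E_{\nu_j}Z}{\theta_j}\le\frac2L+\sum_{\rm middle}m_i+\Big(2^{j+1}\sum_{i>2^j}m_i^2\Big)^{1/2}.$$

Now sum over $j$. The first terms total $2$. Each index is middle at no more than $\log_2L+1$ levels, so the second terms total at most $2\log_2L+2$.

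For the last terms, put $b_l=2^lm_{2^l}$ for $0\le l\le L$. Monotonicity gives $\sum_lb_l\le4$ and $\sum_{i>2^j}m_i^2\le\sum_{l\ge j}2^{-l}b_l^2$. These terms therefore total at most
$$\sqrt2\sum_j\sum_{l\ge j}b_l\,2^{(j-l)/2}\le\frac{4\sqrt2}{1-2^{-1/2}}<20.$$
Adding the three totals and dividing by $L$ proves the bound. ∎

**Proof of Theorem 4, part 1.** Fix $\mathcal T$, $h'\in\mathcal H$ and $f\in\mathcal F$. We show that
$$\mathbb E\,\mathcal R_{\mathcal T}(\hat h)\le\mathcal R_{\mathcal T}(h')+\operatorname{err}(f)+14\beta.$$
This is trivial unless $\beta\le\frac12$ and $\operatorname{err}(f)\le1$, which we assume. By (2), $\mathbb E_{\mathcal S}\overline f\le1+\operatorname{err}(f)\le2$.

Stationarity of $Q_i$ gives $\sum_\phi p_i(\phi)r_i(\phi)=0$. The total weight therefore remains $|\Phi|\le N^2$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le\frac12$, every $\phi\in\Phi$ satisfies
$$\sum_ir_i(\phi)\le\frac{2\ln N}\beta+\beta\sum_ir_i(\phi)^2.\tag{7}$$

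Fix $g\in\mathcal G$. Let $\phi=(\tilde g,\tilde h)$ attain the minima $\Gamma_g$ and $\Gamma_{h'}$ of Lemma 5. This patch depends only on the first half of the sample. The inputs at which either component misses have mass $\Gamma$ with $\mathbb E\,\Gamma\le8\ln N/m$.

If $x_i$ is not such an input, Lemma 1(a) gives
$$r_i(\phi)\ge\mathbb E_{h\sim Q_i}\Delta_g(h,h')(x_i,y_i),\qquad r_i(\phi)^2\le\overline g(x_i).$$
If it is, these inequalities fail by at most $2$ and $1$ respectively. The example $(x_i,y_i)$ is independent of $(Q_i,\phi)$. Taking expectations in (7) and dividing by $m$,
$$\mathbb E\,\mathbb E_{\mathcal S}\Delta_g(\hat h,h')\le\frac{2\ln N}{\beta m}+\beta\,\mathbb E_{\mathcal S}\overline g+\frac{20\ln N}m.$$
Put $g=\mathbb 1\{f>t\}$ and integrate over $t\in[0,K]$. The right side becomes
$$2\beta+\beta\,\mathbb E_{\mathcal S}\overline f+20\beta^2\le14\beta.$$
Lemma 1(b) completes the proof. ∎

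**Proof of Theorem 4, part 2.** Start from any classifier $h$ and repeat the following round with $2m$ fresh examples.

1. Build $\Phi$ from the first $m$ examples.
2. Use the other $m$ to estimate the gain $\mathcal R_{\mathcal S}(h)-\mathcal R_{\mathcal S}(\phi(h))$ of each $\phi\in\Phi$.
3. If some estimate exceeds $\alpha/2$, apply that patch. Otherwise return $h$.

Allow at most $\lceil4/\alpha\rceil+1$ rounds.

In a given round, let $(g,h')\in\mathcal G\times\mathcal H$ maximize $\mathbb E_{\mathcal S}\Delta_g(h,h')$, and call the maximum $\Delta^*$. This pair is determined before the fresh examples are drawn. Take $m=\tilde O((v+\log\frac1\delta)/\alpha^2)$. By Lemma 5, Hoeffding's inequality and a union bound, the following hold in every round with probability at least $1-\delta$:

- Some patch in $\Phi$ misses $(g,h')$ on mass at most $\alpha/8$. By Lemma 1(a), its gain is at least $\Delta^*-\alpha/4$.
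- Every estimate is within $\alpha/4$ of the true gain.

On this event, each applied patch lowers $\mathcal R_{\mathcal S}$ by more than $\alpha/4$, so the procedure returns within the allowed number of rounds. When it returns, every true gain is at most $3\alpha/4$, and hence $\Delta^*\le\alpha$. Lemma 1(b) now gives
$$\mathcal R_{\mathcal T}(\hat h)\le\mathcal R_{\mathcal T}(h')+\operatorname{err}(f)+K\alpha$$
for all $\mathcal T$, all $h'\in\mathcal H$ and all $f\in\mathcal F$ at once. ∎
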